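# The Price of False Negatives in Eventful Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best result for a search query can change overnight, and a search engine sees signals that may announce the change. Syed, Slivkins and Mishra modeled this as a bandit problem in which an unknown concept maps contexts to change points. Their algorithm needs a classifier that never misses a change, and they asked what can be gained by dropping this requirement. Suppose that there are $k$ changes in $T$ rounds, and that the concept can be learned online with $d$ false positives and $b$ false negatives. For a fixed number of arms, fixed gaps, polylogarithmically separated changes and $b\ge 2\lceil\log_2T\rceil^2$, we show that the worst-case minimax regret is, up to polylogarithmic factors,
$$\min\Big\{\sqrt{kT},\ \ k+d+\sqrt{bT}+\min\big\{(kdT)^{1/3},\,(bd)^{1/4}\sqrt T\big\}\Big\}.$$
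The last term has no counterpart in apple tasting, the standard model of learning from one-sided feedback. When $k=d=\sqrt T$ and $b$ is polylogarithmic, it raises the regret from $\sqrt T$ to $T^{5/8}$. A single false negative can already force regret $T^{7/12}$.

## 1 Introduction

Users who type the name of a volcano usually want a travel guide, until the day it erupts. A search engine can notice such an *event* by trying other results from time to time, but this costs clicks. It can also try to predict events from a *context*, such as the recent volume of the query.

Syed, Slivkins and Mishra [1] call the resulting problem the *eventful bandit problem*. They restart a bandit algorithm whenever an online classifier predicts an event. The classifier must be *safe*: it may make false positives, but no false negatives. With $k$ events and $d$ false positives, their regret is $\tilde O(k+d)$. Safety can make $d$ enormous, even for classes that are easy to learn with two-sided errors. Their first open question is whether one can use a more efficient classifier and recover from its false negatives.

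There is a natural guess for the answer. Suppose the classifier makes $b$ false negatives. Exploring at rate $q$ costs $qT$, and a missed event is then noticed after about $1/q$ rounds. Balancing $qT$ against $b/q$ suggests regret
$$k+d+\sqrt{bT}. \tag{1}$$
The corresponding statement for apple tasting is a theorem of Helmbold, Littlestone and Long [2].

**Contributions.** We show that (1) is wrong by a polynomial factor, and we determine the correct rate. Define
$$\Psi=\min\big\{(kdT)^{1/3},\ (bd)^{1/4}\sqrt T\big\},\qquad \Phi=\min\big\{\sqrt{kT},\ k+d+\sqrt{bT}+\Psi\big\}. \tag{2}$$
For every $b\ge2\lceil\log_2T\rceil^2$, we construct a class that is learnable with $d$ false positives and $b$ false negatives, on which every bandit algorithm has regret $\tilde\Omega(\Phi)$. We also give an algorithm with regret $\tilde O(\Phi)$ for every such class. A simpler construction refutes (1) even for $b=1$. For $k=d=\sqrt T$, ignoring logarithms, the results are as follows.

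| False negatives | Guess (1) | Worst-case minimax regret |
|---|---|---|
| $0$ | $T^{1/2}$ | $T^{1/2}$, by [1] |
| $1$ | $T^{1/2}$ | between $T^{7/12}$ and $T^{5/8}$ |
| $2\lceil\log_2T\rceil^2$ | $T^{1/2}$ | $T^{5/8}$ |

The guess fails because a bandit algorithm observes only the state that events leave behind. Two events in quick succession can cancel. Such a pair is informative to a classifier that is given labels, but almost invisible to a bandit algorithm. We plant these pairs so that the times of the costly events are easy for the classifier to learn, yet remain pseudorandom to any algorithm with low regret.

## 2 Related Work

The closest work is [1]. It bounds regret in terms of the *diameter* $d_{\mathcal F}$ of the concept class, which is essentially the number of false positives of the best safe classifier. It also proves lower bounds of order $\sqrt T$ for algorithms that ignore contexts, and of order $k\log(T/k)$ and $\min\{T^{1/3},d_{\mathcal F}\log T\}$ for all algorithms. A class that is learnable with one false negative may have infinite diameter, so these results leave our question open.

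Without contexts, EXP3.S has regret $O(\sqrt{knT\log(nT)})$ with $n$ arms and at most $k\ge1$ changes [3]. A similar bound holds when $k$ is unknown [4]. Lower bounds that hide an improvement of a bad arm between exploration steps appear in [1, 5, 6]. Our stages use this device. The new difficulty is to keep many stages hard while making their change times easy to classify.

In apple tasting, a learner sees a label only when it predicts "positive". A classifier with $d$ false positives and $b$ false negatives yields an apple taster with at most $d+2\sqrt{bT}$ expected mistakes [2]. Raman et al. [7] characterize the resulting rates, and deterministic and self-directed variants are studied in [8, 9]. In these models an observation reveals the label of one example, so labels cannot cancel.

We use several standard tools: weighted majority [10], weighted copies of a mistake-bounded learner [11, 12], experts indexed by guessed mistake times [13], and random label sampling [14]. The lower bound uses limited independence from polynomials [15] and the probabilistic construction of dispersers [16].

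## 3 Problem Formulation and Preliminaries

There are $n$ arms and $T$ rounds. An instance, fixed in advance, gives each round a context and a vector of click probabilities. The algorithm sees the context, plays an arm, and observes whether it is clicked. Its regret is the expected total difference in click probability between the best arm of each round and the arm played.

An *event* is a round whose probability vector differs from the previous one. Some concept $f$ in a known class $\mathcal F$ equals $+1$ on the contexts of events and $-1$ on the contexts of all other rounds. As in [1], $f$ may be undefined on contexts that do not occur.

There are at most $k$ events. In each round the best arm leads all others by at least $\Delta$. Each event changes the best arm, so the minimum shift assumption of [1] holds for any shift below $\Delta$. Events are at least $\lambda$ rounds apart.

We fix $n\ge3$ and $\Delta\in(0,1/2]$, take $T$ sufficiently large, and put
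$$\ell=\lceil\log_2T\rceil,\qquad L=n\lceil6\Delta^{-2}\ln T\rceil,\qquad (\ell+5)L\le\lambda\le\ell^{O(1)}.$$
This separation is one logarithm larger than in [1], and only Section 6 needs it. The lower bounds hold for every polylogarithmic $\lambda$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $T$.

**Definition 1.** A *$(d,b)$-classifier* for $\mathcal F$ is a deterministic online algorithm that receives the label after each prediction, and makes at most $d$ false positives and $b$ false negatives on every sequence labeled by a concept in $\mathcal F$.

The safe classifier of [1] is a $(d_{\mathcal F},0)$-classifier. Let $R^*(T,k,d,b)$ be the supremum, over classes with a $(d,b)$-classifier, of the minimax regret. Algorithms know the class and the parameters, and their running time is unrestricted. We assume $2\le k,d\le T$ and $1\le b\le T$.

A *copy* of the classifier holds a list of labeled examples and predicts as the classifier would after seeing that list. The list is *honest* if all its labels agree with $f$ and each example was a mistake when appended. An honest list has at most $d$ negative and $b$ positive examples.

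**Probes.** In Sections 4–6, time is divided into blocks of $L$ rounds, and an event is identified with its block. Distinct events are then at least $\ell+5$ blocks apart. We ignore the last incomplete block.

To *probe* $t$ is to play the arms in round-robin order throughout block $t+1$. The *reading* $\rho_t$ is the empirically best arm in that block. We draw all clicks in advance, so $\rho_t$ is defined whether or not $t$ is probed.

By Hoeffding's inequality, with probability at least $1-2nT^{-2}$, every reading from an event-free block is the best arm of that block. The failure case adds $O(1)$ regret, so we fix clicks with this property. Then, for $t'<t$:

- **(P1)** If $(t',t+1]$ contains no event, then $\rho_{t'}=\rho_t$.
- **(P2)** If $e$ is the only event in $(t',t+1]$ and $t'+2\le e\le t$, then $\rho_{t'}\ne\rho_t$.

In the analysis we append, as needed, blocks with no contexts, no events and correct readings.

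## 4 Bandit with Unsafe Classifier

We would like to train the classifier on its false positives, but we cannot reliably identify them. Instead, we label a small random sample of its positive predictions as negative, and use a family of experts to guess which of these labels are wrong. There is less to guess if most events are first excluded from the sample. This is the role of a filter.

### 4.1 The meta-algorithm

**Definition 2.** An *$(R,g)$-filter* is an online procedure that uses the contexts, its own probes and its own coins to declare, by the end of block $t+\ell$, whether block $t$ is *guarded*. In expectation, it makes $\tilde O(R)$ probes, guards $\tilde O(R)$ blocks, and leaves at most $g$ events unguarded.

Fix $k+d+b\le R\le T$ and an $(R,g)$-filter with $g\le k$. Put
$$\eta=d/R,\qquad V=b+\eta g,\qquad \gamma=V/(2R)\le1/2.$$
*Mark* each round independently with probability $\eta$.

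There is one expert for each set $S$ of rounds. It holds a copy of the classifier, initially with the empty list. While the expert is *waiting*, it raises an alarm in every round and does nothing else. In any other round $\tau$, it consults its copy on the context $x_\tau$:

1. If $\tau\in S$, it raises an alarm. If the prediction is negative, it also appends $(x_\tau,+1)$.
2. If $\tau\notin S$ and the prediction is positive, it raises an alarm. If $\tau$ is marked, it also waits for the next $(\ell+1)L$ rounds, and then appends $(x_\tau,-1)$ provided that the block of $\tau$ is unguarded.
3. Otherwise it is silent.

A master gives expert $S$ initial weight $T^{-|S|}$ and probes $0$. At the end of each block $t\ge1$, with $t'<t$ denoting its latest probe, it proceeds as follows.

1. If the experts with an alarm in $(t',t]$ hold at least half the weight, it multiplies their weights by $1-\gamma$ and probes $t$. Such a probe is *triggered*.
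2. Otherwise it probes $t$ with probability $R/T$.
3. If it probes $t$ and finds $\rho_t\ne\rho_{t'}$, it deletes all experts with no alarm in $(t',t+1]$. This happens at the end of block $t+1$, before its next decision.
4. If neither the master nor the filter probes $t$, it plays arm $\rho_{t'}$ in block $t+1$.

### 4.2 Provable guarantees

**Theorem 1.** *The meta-algorithm has regret $\tilde O\big(R+\frac TR\big(b+\frac{gd}R\big)\big)$.*

*Remark.* Guarding nothing is an $(R,k)$-filter. This already gives regret $\tilde O(k+d+\sqrt{bT}+(kdT)^{1/3})$, with no separation assumption.

*Proof.* First we find a good expert $S^*$, defining it round by round. Put $\tau$ in $S^*$ if the expert is not waiting, $\tau$ is an event, and either the prediction is negative or $\tau$ is both marked and unguarded. The list of this expert is honest, it raises an alarm at every event, and $\mathbb E|S^*|\le b+\eta g=V$.

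We claim that its number $\alpha$ of alarms satisfies $\mathbb E\alpha=\tilde O(R)$. Condition on the filter's output. Call a round a *candidate* if it is unguarded, it is not an event, the expert is not waiting, and the prediction is positive. Whether a round is a candidate depends only on earlier marks. Every marked candidate adds a negative example to an honest list, so there are at most $d$ marked candidates. Hence the expected number of candidates is at most $d/\eta=R$.

Every other alarm occurs at an event, in a guarded round, or during a wait. The number of waits is at most $d$ plus the number of guarded rounds, and each wait has polylogarithmic length. The claim follows.

Next we analyze the master. By (P1), it never deletes $S^*$. Call $t$ *stale* if $\rho_t\ne\rho_{t'}$. Call $t$ *quiet* if the experts with an alarm in $(t',t+1]$ hold less than half the weight, using the weights just before the decision at $t$. Let $H$ count the stale quiet blocks that the master probes, and let $U$ count its triggered probes.

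Each probe counted by $H$ halves the total weight. Each triggered probe multiplies it by at most $1-\gamma/2$. The initial weight is $(1+1/T)^T\le3$, so
$$T^{-|S^*|}(1-\gamma)^\alpha\le3\cdot2^{-H}(1-\gamma/2)^U.$$
Taking logarithms gives
$$H\ln2+\gamma U/2\le\ln3+|S^*|\ln T+2\gamma\alpha.$$
Thus $\mathbb EH=\tilde O(V)$ and $\mathbb EU=\tilde O(R)$. In particular, the expected total number of probes is $\tilde O(R)$.

The alarms and readings do not depend on the master's coins. So whether $t$ is stale and quiet does not depend on its coin at $t$, and such a block is probed with probability $R/T$. The expected number of these blocks is therefore $(T/R)\,\mathbb EH$. If $t$ is not quiet, the master probes $t$ or $t+1$. Hence the expected number of stale blocks is $\tilde O(R+VT/R)$.

Finally, block $t+1$ has no regret unless $t$ is probed, $t$ is stale, or block $t+1$ contains an event. Each block contributes at most $L$. ∎

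## 5 Robust Classifier

The filter will receive occasional, sometimes incorrect, labels for short stretches of time. We first handle this feedback abstractly.

A *bag* is a set of at most $T$ contexts from the instance. It is *hot* if $f$ is positive on one of them. Consider a fixed sequence of bags with labels in $\{+,-,?\}$. A label is *wrong* if it is $-$ on a hot bag or $+$ on a bag that is not hot.

A learner sees each bag and decides whether to *flag* it. It then receives the label with probability $q$, independently. A *miss* is an unflagged hot bag labeled $+$. A *false flag* is a flagged bag labeled $-$. Put $\theta=\ell^{-4}$.

**Claim 1.** *For each $\beta\ge b$ there is a learner such that, on every sequence with $c$ wrong labels,*
$$\mathbb E[\text{misses}]\le3\ell\Big(\frac\beta q+\theta c\Big),\qquad \mathbb E[\text{false flags}]\le4\ell^9\Big(1+\frac d\beta\Big)\Big(\frac\beta q+\theta c\Big).$$

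*Proof.* Let $\zeta=\beta/(4(\beta+d))$. The learner keeps weighted copies of the classifier, starting with one empty copy of weight $1$. A copy *fires* if it predicts positive on some context in the bag. The bag is flagged if the firing copies hold at least a $\theta$ fraction of the weight. There are two kinds of update.

- The learner receives $+$ for an unflagged bag. Each firing copy doubles its weight. Each other copy is kept, and for every $x$ in the bag it spawns a child with $(x,+1)$ appended and $\theta/T$ times its weight. The total weight grows by a factor of at most $1+2\theta$.
- The learner receives $-$ for a flagged bag. It makes this update only with probability $\theta$. Each firing copy splits into two. One has a $1-2\zeta$ fraction of its weight and appends $(x,-1)$, for some $x$ on which it fires. The other has a $\zeta$ fraction and an unchanged list. The total weight is multiplied by at most $1-\zeta\theta$.

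Let $P$ and $P'$ count the updates of the first kind with correct and wrong labels, respectively. Let $Q$ count all updates of the second kind, and $Q'$ those with wrong labels.

Follow one copy through the updates. On a wrong label, keep its list unchanged. On a correct label at which it spawns or splits, move to a child with a correctly labeled new example. Its list stays honest. Comparing its weight with the total weight gives
$$(P-b)\ln2-b\ln(T/\theta)-4\zeta d-Q'\ln(1/\zeta)\le2\theta(P+P')-\zeta\theta Q.$$
We have $4\zeta d\le\beta$, $1/\zeta\le8T$, $\mathbb EP'\le qc$ and $\mathbb EQ'\le\theta qc$. For large $T$, it follows that
$$\mathbb E[P/3+\zeta\theta Q]\le\ell(\beta+\theta qc).$$
Now use $\mathbb EP=q\,\mathbb E[\text{misses}]$ and $\mathbb EQ=\theta q\,\mathbb E[\text{false flags}]$. ∎

## 6 Filters

To verify a prediction we need a reading from before it was made. Our filter therefore works in levels. Each level samples consecutive alarms of the previous level, and passes on a shorter list of alarms. The next level can then afford to sample more often.

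**Theorem 2.** *If $\ell^{10}(k+d+\sqrt{bT})\le R\le T$, there is an $(R,g)$-filter with $g=\min\{k,\,7\ell^3bT/R\}$.*

*Proof.* Put $K=bT/R$, $J=\lfloor\log_2(T/R)\rfloor\le\ell-1$ and $q_j=2^jR/T$. Note that $1\le K\le\sqrt{bT}$. We construct sets of blocks $A_0,\dots,A_J$, where $A_0$ contains all blocks of the instance.

*Construction.* Fix $j<J$. For $t\in A_j$, let $t^-$ and $t^{--}$ be the preceding two elements of $A_j$, taking $0$ for a missing element. The bag $B_t$ consists of the contexts in the blocks
$$(t^-,t+1]\cap[t-j,t+1].$$
Its label is $+$ if $\rho_{t^-}\ne\rho_t$. It is $-$ if $\rho_{t^{--}}=\rho_{t^-}=\rho_t=\rho_{t+1}$. Otherwise it is $?$. Run the learner of Claim 1 on these bags with $q=q_j$ and $\beta=q_jK\ge b$, and set
$$A_{j+1}=\{t+1:\ B_t\text{ is flagged}\}.$$
Block $t$ is guarded if $A_J$ meets $[t,t+J]$.

This can be done online. Bag $B_t$ is complete at the end of block $t+1$, so membership of $t+1$ in $A_{j+1}$ is decided then. Its label is available one block later, in time for the next bag.

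The sampling coin for the $i$-th bag is tossed in advance. If it succeeds, we probe elements $i-2,i-1,i$ of $A_j$ as they arrive, and also the block after element $i$. The coins of level $j$ are independent of its bags and labels, so Claim 1 applies conditionally on the lower levels. Apart from probing $0$, level $j$ makes at most $4q_j\mathbb E|A_j|$ probes in expectation.

*Lost events.* An event $e$ is *covered* at level $j$ if $A_j$ meets $[e,e+j]$. At level $0$, call only the first event *lost*. An event is lost at level $j+1$ if it or the preceding event is lost at level $j$, or if it lies in a bag missed at level $j$.

We claim that every event that is not lost at a level is covered at that level. This is clear at level $0$. Suppose $e$ is not lost at level $j+1$. By induction, both $e$ and the preceding event $e'$ are covered at level $j$. Let $t$ be the first element of $A_j$ with $t\ge e$, and $t'$ the last with $t'\le e-2$. By coverage and separation, $t'\ge e'$ and $t\le e+j$. So $e$ is the only event in $(t',t+1]$, and (P2) gives $\rho_{t'}\ne\rho_t$.

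The only possible element of $A_j$ strictly between $t'$ and $t$ is $e-1$. Hence either $B_t$ is labeled $+$, or $e-1\in A_j$ and $B_{e-1}$ is labeled $+$. In either case that bag contains $e$. It is not missed, so it is flagged. Thus $t+1$ or $e$ belongs to $A_{j+1}$, proving the claim.

Let $k_j$ count the events lost at level $j$, and $M_j$ the misses at level $j$. Each bag contains at most one event. Every event lost at level $j$ is at most $j$ places, in the order of events, after either the first event or an event in a missed bag. Therefore
$$k_j\le\ell\Big(1+\sum_{i<j}M_i\Big). \tag{3}$$

*Wrong labels.* Suppose $t$ has two predecessors in $A_j$ and every event in $(t^{--},t]$ is covered at level $j$. We show that the label of $B_t$ is not wrong. By coverage, events in $(t^-,t]$ lie in $[t-j,t]$, and events in $(t^{--},t^-]$ lie in $[t^--j,t^-]$.

If the label is $+$, then (P1) gives an event in $(t^-,t+1]$, and this event lies in $B_t$. Conversely, suppose $B_t$ contains an event $e$.

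- If $e\ge t^-+2$, then by separation $e$ is the only event in $(t^-,t+2]$. So $\rho_{t^-}\ne\rho_{t+1}$ by (P2).
- If $e=t^-+1$, then all events in $(t^{--},t+2]$ are within $j+2$ blocks of $e$. So $e$ is the only one, and $\rho_{t^{--}}\ne\rho_{t+1}$ by (P2).

In both cases the label is not $-$. Each event belongs to at most two intervals $(t^{--},t]$. Thus level $j$ has $c_j\le2k_j+2$ wrong labels.

*Counting.* We show by induction that $\mathbb EM_j\le6\ell K$. If this holds below level $j$, then (3) gives $\mathbb Ek_j\le7\ell^3K$. Hence $\theta\,\mathbb Ec_j\le K$, and Claim 1 gives the bound at level $j$.

By (P1), a label other than $-$ requires an event in $(t^{--},t+2]$. There are at most $4k$ such labels at each level. Claim 1 now gives
$$\mathbb E|A_{j+1}|\le4k+8\ell^9(K+d/q_j)\le R/q_{j+1}.$$
Also $|A_0|\le T=R/q_0$. So, in expectation, the filter makes at most $4\ell R+1$ probes, guards at most $2\ell R$ blocks, and leaves at most $\mathbb Ek_J\le7\ell^3K$ events unguarded. ∎

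## 7 Upper and Lower Bounds

Recall $\Phi$ and $\Psi$ from (2).

**Theorem 3.** *For all $b\ge1$, $R^*(T,k,d,b)=\tilde O(\Phi)$.*

*Proof.* EXP3.S gives $\tilde O(\sqrt{kT})$. For the other bound, let $R=\ell^{10}(k+d+\sqrt{bT}+\Psi)$. If $R>T$, there is nothing to prove. Otherwise Theorems 1 and 2 give regret
$$\tilde O\Big(R+\frac{bT}R+\min\Big\{\frac{kdT}{R^2},\frac{bdT^2}{R^3}\Big\}\Big)=\tilde O(R).\qquad∎$$

Our main result is the matching lower bound.

**Theorem 4.**

(i) *If $b\ge2\ell^2$, then $R^*(T,k,d,b)=\tilde\Omega(\Phi)$. Hence $R^*(T,k,d,b)=\tilde\Theta(\Phi)$.*

(ii) *$R^*(T,k,d,1)=\tilde\Omega\big(\min\{\sqrt{kT},\ (kdT^2)^{1/5},\ d^{1/6}\sqrt T\}\big)$.*

*Overview of the proof.* Each of $W$ stages hides one lasting event. An algorithm with low regret explores sparsely, so it rarely learns the low-order bits of that event's position. Those bits can therefore be generated from short seeds without helping the algorithm (Section 7.1). We then encode the seeds in cancelling pairs of events. A classifier can decode them, while the bandit algorithm is unlikely to see even one pair (Sections 7.2 and 7.3). Appendix A chooses the parameters and completes the proof.

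### 7.1 Staged instances

Arm 1 always has click probability $1/2$. Arm 2 starts at probability $0$, and each event flips it between $0$ and $1$. Any further arms have probability $0$.

Fix an integer $W\ge1$ and $m=2^h$. A *slot* is a triple $(s,u,y)$ with $1\le s\le W$, $0\le u<2m$ and $0\le y<m$. Each slot has its own two contexts, called *up* and *down*. There are also contexts *reset* and *blank*. Rounds show blank unless stated otherwise.

A slot lasts $2\lambda$ rounds, and shows its up context in the first of them and its down context $\lambda$ rounds later. *Window* $(s,u)$ consists of the slots $(s,u,0),\dots,(s,u,m-1)$, followed by a pause of $m$ rounds.

A *secret* $v$ assigns to each $s$ a pair $v_s=(u_s,y_s)$, and hence a secret slot $(s,u_s,y_s)$. Stage $s$ consists of the windows $(s,u)$ for $u=0,\dots,\min\{u_s,m-1\}$. If $u_s<m$, it ends with $\lambda$ more rounds, the first of which shows reset. The instance starts with a blank round, runs the $W$ stages, and is padded to $5\lambda Wm^2$ rounds.

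Let $G$ be a set of slots, called *blips*. The concept $f_{v,G}$ is positive exactly on reset, on the up contexts of secret slots, and on both contexts of each blip. Call $(v,G)$ *valid* if no blip lies in a window $(s,u_s)$, and let $I(v,G)$ be the resulting instance.

In a valid instance, a blip raises arm 2 for $\lambda$ rounds. A secret slot, if shown, raises it until the reset. There are at most $2W+2|G|$ events. They are at least $\lambda$ rounds apart, each changes the best arm, and all gaps are at least $1/2$.

Fix the coins of an algorithm and the clicks of arm 1, and consider its run on $I(v,\emptyset)$. Its *plan* $P_s$ is the set of rounds of stage $s$ in which it would play arm 2, given the earlier history, if $u_s\ge m$. It follows this plan until arm 2 returns a click or the last shown window ends. A stage is *overlooked* if $u_s<m$ and the plan has no round in window $(s,u_s)$. An overlooked stage has regret at least $m/2$ in the pause alone.

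Suppose $u_s$ is uniform and independent of the history. Conditionally on that history,
$$\Pr[u_s\ge m]=\frac12,\qquad \Pr[\text{stage }s\text{ is overlooked}]\ge\frac{m-|P_s|}{2m}. \tag{4}$$
When $u_s\ge m$, the entire plan is executed without a click on arm 2, at regret at least $|P_s|/2$.

Number the bits of $y_s$ from $0$, the least significant, and put $w_i=\lceil W2^i/m\rceil$.

**Claim 2.** *Let $(v,G)$ be random, and suppose that the following hold.*

- **(A)** *The $u_s$ are independent and uniform. For each $i<h$, the $i$-th bits of $y_1,\dots,y_W$ are $w_i$-wise independent and uniform. These $h+1$ sequences are mutually independent.*
- **(B)** *For each slot $z=(s,u,y)$, we have $\Pr[z\in G\mid v]\le\phi_z(v_s)$, for a function $\phi_z$ whose average over its $2m^2$ arguments is at most $1/(Wm)$.*
- **(C)** *The pair $(v,G)$ is valid with probability at least $0.9$.*

*Then, conditionally on validity, every algorithm has expected regret at least $Z/8$ on $I(v,G)$, where $Z=\lfloor Wm/(20(h+1))\rfloor$.*

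*Proof.* Let $\mathcal A$ be the algorithm, with its coins and the clicks of arm 1 fixed. Let $\mathcal A'$ imitate it until arm 2 has failed to give a click $Z$ times, and then play arm 1 forever. Consider the run of $\mathcal A'$ on $I(v,\emptyset)$, and let $\mu$ be its number of overlooked stages. By (4),
$$\sum_s\mathbb E|P_s|\le2Z,\qquad \mathbb E\mu\ge W/2-Z/m\ge0.45W. \tag{5}$$

Say that bit $i$ is *exposed* in stage $s$ if $P_s$ contains a round of a slot $(s,u_s,y)$ such that $y$ agrees with $y_s$ on all bits above $i$. If a bit is exposed, so are all higher bits.

The observations in stage $s$ are determined by the earlier history, $u_s$, and the exposed bits. This is clear if all bits are exposed. Otherwise, let $i$ be the highest unexposed bit. The slots of window $(s,u_s)$ that agree with $y_s$ above $i$ form an interval with no planned round. The position of the secret slot within this interval therefore affects no observation.

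Reveal the secret stage by stage, starting with $u_s$ and continuing through the exposed bits from the top. Whether a coordinate is revealed is decided by the values revealed before it. Thus conditioning on the record before stage $s$ only fixes the recorded coordinates, and it determines $P_s$.

Call stage $s$ *fresh* if each bit $i$ was exposed fewer than $w_i$ times before it. By (A), in a fresh stage $v_s$ is uniform conditionally on the record. So bit $i$ is exposed with conditional probability at most $|P_s|2^i/m^2$. By (5), its expected number of exposures in fresh stages is at most $2Z2^i/m^2$.

If some stage is not fresh, then some bit $i$ is exposed $w_i$ times in fresh stages. By Markov's inequality, this has probability at most
$$\sum_{i<h}\frac{2Z2^i}{m^2w_i}\le\frac{2hZ}{Wm}.$$
The record is a function of $v$. So (B) implies that, in a fresh stage, the plan meets a blip with conditional probability at most $|P_s|/(Wm)$. Over all fresh stages, this has probability at most $2Z/(Wm)$.

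Together with (C), these bounds show that with probability at least $0.8$, the pair is valid and no plan meets a blip. Call this event $\mathcal E$. In a valid instance, all shown blips of stage $s$ lie in windows $(s,u)$ with $u<u_s$, where the algorithm follows its plan. So on $\mathcal E$, algorithm $\mathcal A'$ has the same run on $I(v,G)$ as on $I(v,\emptyset)$.

On $\mathcal E$, either $\mathcal A$ plays arm 2 without a click $Z$ times, or it agrees with $\mathcal A'$ throughout. Its regret is therefore at least $\min\{Z/2,\mu m/2\}\ge Z\mu/(2W)$. By (5), $\mathbb E[\mu\mathbf 1_{\mathcal E}]\ge W/4$, and the claim follows. ∎

### 7.2 One false negative

**Claim 3.** *Let $W,m,r$ be powers of two with $Wr\le m$. There is a distribution satisfying (A)–(C), with at most $2Wr$ events, whose concepts have a $(4W^2m/r,\,1)$-classifier.*

*Proof.* Choose a uniform residue $a$ modulo $m/W$. Choose the $v_s$ independently and uniformly, subject to $y_s\equiv a$. The bits of $a$ have $w_i=1$, and the other bits are fully independent, so (A) holds.

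For each $(s,y)$, partition the $2m$ slots $(s,\cdot,y)$ into groups of size $r$. The blips are the non-secret slots in the groups that contain secret slots. The slots of a group lie in distinct windows, so the pair is always valid. For (B), let $\phi_z$ indicate that the secret slot is in the group of $z$. Its average is $r/(2m^2)\le1/(Wm)$.

The classifier knows the labels of reset and blank. It predicts negative on all slot contexts until its first false negative, which reveals $a$. After that, it predicts positive on a slot context exactly when the following all hold:

- the slot has $y\equiv a$;
- this context has not been labeled negative;
- fewer than two distinct contexts in its group have been labeled negative.

A group containing a secret slot has only one negative context, so there are no further false negatives. There are $2W^2m/r$ groups with $y\equiv a$, and each causes at most two false positives. ∎

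### 7.3 Many false negatives

Claim 3 uses limited independence at only one scale. Using every scale saves a factor of about $W$ in false positives, for the same number of events.

**Claim 4.** *Suppose $5\lambda Wm^2\le T$ and $\kappa$ is an integer with $1\le\kappa\le m/(5\ell)$. There is a distribution satisfying (A)–(C), with at most $2W+\ell\kappa$ events, whose concepts have a $(20\ell^4W^2m/\kappa,\ 2\ell^2)$-classifier.*

*Proof.* Note that $h+1\le\ell/2$.

*Seeds.* Choose independent uniform seeds $\sigma_0,\dots,\sigma_h$. The seed $\sigma_h$ is the sequence $(u_s)$. For $i<h$, the seed $\sigma_i$ is a polynomial of degree less than $w_i$ over a field of characteristic two with size in $(W,2W]$. Bit $i$ of $y_s$ is a fixed binary coordinate of its value at the $s$-th field element. Polynomial interpolation gives (A). Each $\sigma_i$, including $\sigma_h$, has at most $T^{w_i}$ possible values.

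For $0\le i\le h$, define
$$Y_i=\{(s,u,y):\ y\equiv y_s \bmod 2^i\},\qquad N_i=|Y_i|=2Wm^2/2^i\le T.$$
These sets decrease with $i$ and contain all secret slots. The set $Y_i$ is determined by $\sigma_0,\dots,\sigma_{i-1}$. Identify it with $\mathbb Z_{N_i}$ in lexicographic order.

*Encoding.* Put $D_i=0$ if $w_i=1$, and $D_i=\lceil\ell w_iN_i/\kappa\rceil$ otherwise. We fix, once and for all, a map $\Gamma_i$ from seeds to subsets of $\mathbb Z_{N_i}$ of size at most $\kappa$, with the following property:

> (∗) Any set of $D_i$ elements is disjoint from $\Gamma_i(\sigma)+\xi$ for at most $T^2$ pairs of a seed $\sigma$ and a shift $\xi\in\mathbb Z_{N_i}$.

If $w_i=1$, there are at most $T^2$ pairs altogether. Otherwise, form each $\Gamma_i(\sigma)$ from $\kappa$ independent uniform draws. A given set of $D_i$ elements is avoided by the images of $N_i$ given seeds with probability at most
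$$\exp(-\kappa D_i)\le\exp(-\ell w_iN_i).$$
There are at most $2^{N_i}T^{w_iN_i}<\exp(\ell w_iN_i)$ choices of the set and the seeds. So for some $\Gamma_i$, every set of $D_i$ elements is avoided by fewer than $N_i$ seeds. Applying this to each shift of the set gives (∗).

Now choose independent uniform shifts $\xi_i$, and set
$$G_i=\Gamma_i(\sigma_i)+\xi_i\subseteq Y_i,\qquad G=G_0\cup\dots\cup G_h.$$
Then $2|G|\le\ell\kappa$. Given the seeds, each element of $Y_i$ belongs to $G_i$ with probability at most $\kappa/N_i$. For $z=(s,u,y)$, we may therefore take
$$\phi_z(v_s)=\sum_{i=0}^h\mathbf 1\{y\equiv y_s\bmod2^i\}\,\frac\kappa{N_i}.$$
Its average is $(h+1)\kappa/(2Wm^2)\le1/(Wm)$, which gives (B). The expected number of blips in the windows $(s,u_s)$ is at most
$$W\sum_{i=0}^h\frac m{2^i}\cdot\frac\kappa{N_i}=\frac{(h+1)\kappa}{2m}\le0.1,$$
which gives (C).

*Decoding.* Define one decoder for each tuple $(a_0,\dots,a_h)\in\{1,\dots,T^2\}^{h+1}$. It passes through levels $0,\dots,h$. At level $i$ it has guessed $(\sigma_j,\xi_j)$ for all $j<i$, and from these it computes $Y_i$ and $G_0,\dots,G_{i-1}$. It predicts positive exactly on:

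- reset;
- the contexts of slots in $G_0\cup\dots\cup G_{i-1}$;
- the contexts of slots in $Y_i$, except for contexts already labeled negative.

A negative label on either context of a slot shows that the slot is not a blip. Once $D_i$ slots of $Y_i$ have been excluded in this way, the decoder lists the pairs $(\sigma,\xi)$ for which $\Gamma_i(\sigma)+\xi$ avoids them. It guesses the $a_i$-th pair, or an arbitrary pair if the list is too short, and moves to the next level. After level $h$, it predicts with the concept it has guessed.

If the earlier guesses are right, the list contains the true pair, and by (∗) it has at most $T^2$ entries. So on every correctly labeled sequence, in any order, some decoder always guesses right. This decoder makes no false negatives, since $Y_i$ contains the secret slots and all $G_j$ with $j\ge i$. It makes at most $2D_i$ false positives at level $i$.

When $w_i>1$, we have $w_i\le2W2^i/m$, so $w_iN_i\le4W^2m$ and $D_i\le5\ell W^2m/\kappa$. This decoder therefore makes at most
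$$D=5\ell^2W^2m/\kappa$$
false positives in all.

*Combining the decoders.* There are at most $2^{\ell^2}$ decoders. Give each weight $1$ and predict by weighted majority. Delete a decoder when it makes a false negative. Multiply its weight by $1-1/(D+1)$ when it makes a false positive. The good decoder always has weight at least $1/3$.

Each false negative of the majority halves the total weight, so there are at most $\ell^2+2\le2\ell^2$ of them. Each false positive multiplies the total weight by at most $1-1/(2(D+1))$. So there are at most $2(D+1)\ln(3\cdot2^{\ell^2})\le4D\ell^2$ false positives. ∎

## 8 Future Work

For $1\le b<2\ell^2$, our bounds do not match. In particular, we do not know whether Theorem 4(ii) is tight. Our algorithm uses exponentially many experts, and we have not optimized its dependence on $n$ and $\Delta$. Finally, the hard classes are built for the purpose. It would be useful to know which geometric classes attain the rate (1) when false positives greatly outnumber false negatives.

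## Appendix A: Details for the proof of Theorem 4

Instances shorter than $T$ are padded with blank rounds. Put $\Lambda=\lambda\ell^4$.

**Claim 5.** *For all $b\ge1$,*
$$R^*(T,k,d,b)=\tilde\Omega\Big(k+\sqrt{\min\{k,b\}\,T}+\min\{d,\sqrt{kT}\}\Big).$$

*Proof.* For the first term, use a class with one concept and $\min\{k,\lfloor(T-1)/\lambda\rfloor\}$ events. One of three arms has click probability $1$ and all others have $0$. At each event, the good arm moves to a uniformly random one of the other two. Each event costs at least $1/2$ in expectation. This is the only use of a third arm.

For the other terms, use staged instances with $G=\emptyset$, all $y_s=0$, and independent uniform $u_s$. By (4), each stage has conditional expected regret at least $|P_s|/4+(m-|P_s|)/4=m/4$. The total is at least $Wm/4$.

The only unknown labels are those of the $2Wm$ up contexts with $y=0$. Predicting negative on each of them until its label is seen gives a $(0,W)$-classifier. Predicting positive instead gives a $(2Wm,0)$-classifier.

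For the second term, take $W=\lfloor\min\{k/2,b,T/(5\lambda)\}\rfloor$ and the largest power of two $m$ with $5\lambda Wm^2\le T$. For the third, take $W=\lfloor\min\{k/2,d/2,T/(5\lambda)\}\rfloor$ and the largest power of two $m$ with $5\lambda Wm^2\le T$ and $2Wm\le d$. ∎

**Proof of Theorem 4(i).** By Claim 5, it suffices to prove a lower bound of $\tilde\Omega(X)$, where $X=\min\{\sqrt{kT},\Psi\}$. The same claim lets us assume $X>\Lambda\max\{k,\sqrt{bT}\}$. Put
$$W_0=\frac{X^2}{bT},\qquad m_0=\frac TX.$$
Since $X^2\le kT$, we have $\Lambda^2\le W_0\le k/b$ and $m_0\ge X/k\ge\Lambda$. Let $m$ be the largest power of two not exceeding $m_0/(5\lambda)$, and set
$$W=\lfloor W_0/\ell^3\rfloor,\qquad \kappa=\Big\lfloor\frac{\min\{k/b,m\}}{5\ell}\Big\rfloor,\qquad \nu=\Big\lfloor\frac b{2\ell^2}\Big\rfloor.$$
All three are positive.

Concatenate $\nu$ independent instances from Claim 4, each conditioned on validity, on disjoint sets of contexts. Use the product of their concept classes, with a separate classifier for each factor. The length is at most $bW_0m_0^2=T$. There are at most $\nu(2W+\ell\kappa)\le k$ events and $2\ell^2\nu\le b$ false negatives.

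Since $m/\kappa\le10\ell\max\{1,m_0b/k\}$, the number of false positives is at most
$$\frac{100}{\ell^3}\,bW_0^2\max\Big\{1,\frac{m_0b}k\Big\}=\frac{100}{\ell^3}\max\Big\{\frac{X^4}{bT^2},\frac{X^3}{kT}\Big\}\le d.$$
Each instance is independent of the history before it, so Claim 2 applies to each. The total expected regret is $\tilde\Omega(\nu Wm)=\tilde\Omega(bW_0m_0)=\tilde\Omega(X)$. Every algorithm therefore has this regret on some instance in the support. ∎

**Proof of Theorem 4(ii).** Let $X$ be the minimum in the statement, and put $W_0=X^2/T$ and $m_0=T/X$. Then
$$W_0\le k,\qquad W_0^3\le d,\qquad W_0^3m_0\le kd,\qquad W_0m_0^2=T.$$
Since $d\le T$, we also have $W_0\le m_0$. If $W_0\le\Lambda$, Claim 5 suffices.

Otherwise, let $W$ and $m$ be the largest powers of two not exceeding $W_0/(5\lambda)$ and $m_0/(5\lambda)$, respectively. Let $r$ be the largest power of two not exceeding $\min\{k/(2W),m/W\}$. The instances of Claim 3 then have length at most $T$ and at most $k$ events. Their classifier makes at most one false negative, and at most
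$$4W^2m/r\le\max\{16W^3m/k,\ 8W^3\}\le d$$
false positives. By Claim 2, the regret is $\tilde\Omega(Wm)=\tilde\Omega(X)$. ∎
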